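\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bv}{\mathbf{v}}

\title{A Short Regret Proof for Online Learning and Coverage\\ of Unknown Fields Using One Gram Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the regret theorem of Du, Lin, Shen, and Egerstedt for $n$ robots that cover an unknown field while learning it with a Gaussian Process (GP). The original proof estimates the mutual information of all $(n+1)T$ measurements from above and from below. We replace both estimates by the base-times-height formula for one $T\times T$ Gram determinant. The argument needs no information theory and treats the GP and its batch and online random-feature forms together. It also removes the factor $\sqrt{n+1}$ from the bound and gives almost sure asymptotic no-regret for every kernel. As in the original proof, the field is drawn from the prior used by the learner, and an example shows that this hypothesis cannot be dropped.
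\end{abstract}

\section{Introduction}

Robot teams that monitor wildfires, crops, or pollution should place more sensors where the environment matters more. Coverage control expresses this goal through a density function and a locational cost, which the robots reduce by moving within a Voronoi partition \citep{cortes2004}. When the density is \textbf{unknown}, however, the team has to estimate it from noisy measurements during deployment. The excess cost paid along the way is the \textbf{regret}.

Several regret guarantees are available when the density is modeled by a \textbf{Gaussian Process (GP)}. \citet{benevento2020} obtained asymptotic no-regret by covering a successively refined surrogate, and \citet{santos2021} let each robot explore its own cell. \citet{wei2021,wei2026} measure regret against centroidal partitions, while \citet{prajapat2022} study a submodular coverage objective. The closest work to ours is that of \citet{du2026}, whose algorithm ORC combines coverage with online random-feature regression. Their main theorem (Theorem~2 of the arXiv version) states that, with probability at least $1-\delta$, the cumulative regret of $n$ robots satisfies
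\begin{equation}\label{eq:old}
R_T\le\sqrt{c_1(n+1)T\beta_T\gamma_T}\qquad\text{for all }T\ge1,
\end{equation}
in the notation of Section~\ref{sec:regret}. It also asserts asymptotic no-regret under a growth condition on the information gain $\gamma_T$.

Most of the work in their proof goes into bounding a sum of posterior variances. The mutual information of all the measurements is written as a difference of differential entropies, expanded by the chain rule, and evaluated from conditional Gaussian laws. It is then bounded below by discarding the terms of the $n$ robots, and bounded above by splitting the measurements into $n+1$ streams. We observe that this detour can be skipped. The robots' own measurements only lower the posterior variance, so it is enough to take the \textbf{Gram determinant} of the $T$ additional measurements, on one run of the algorithm at a time. This leads to the following contributions.

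\smallskip
\noindent\textbf{c1)} We give a self-contained, one-page proof of \eqref{eq:old}. It uses no entropy, chain rule, or subadditivity of information, and it needs no separate convergence analysis for the online learner.

\smallskip
\noindent\textbf{c2)} The same proof replaces $n+1$ by $1$, with the same constant $c_1$, and shows that $R_T/T\to0$ almost surely with no condition on $\gamma_T$.

\smallskip
\noindent\textbf{c3)} We show by a three-point example that the theorem fails if the random-feature prior is allowed to differ from the law of the field.
\smallskip

The individual tools are classical. The union bound, the scalar inequality for variances, and the closing Cauchy--Schwarz step come from \citet{srinivas2012}, and are also used by \citet{du2026}. Determinants control sums of variances in the analysis of linear bandits \citep{dani2008,abbasi2011}, and the factorization we use is the one behind greedy selection by Cholesky decomposition (see, e.g., \citealp{holzmueller2023}). That maximum-variance samples control the error over a whole region is exploited in GP optimization by \citet{contal2013} and \citet{vakili2021}.

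\section{Problem Formulation}

Let $\cD\subset\mathbb{R}^2$ be a discretized domain of diameter $\Delta$, and let $\bx=(x^1,\dots,x^n)\in\cD^n$ collect the robot positions. Each point is assigned to one nearest robot, so the locational cost of a function $g:\cD\to\mathbb{R}$ is
\begin{equation}\label{eq:cost}
\ell(g,\bx)\triangleq\sum_{q\in\cD}w_{\bx}(q)\,g(q),
\qquad w_{\bx}(q)\triangleq\min_i\|q-x^i\|_2^2\in[0,\Delta^2].
\end{equation}
The true density $f$ is unknown and time-invariant. Its sign plays no role below. A measurement at $q$ returns $f(q)+\epsilon$, where $\epsilon\sim\mathcal{N}(0,\sigma^2)$ and $\sigma>0$. The noise variables are independent of one another and of $f$.

\section{Density Learning}\label{sec:learning}

This section recalls the three learners considered by \citet{du2026}. A single pair of formulas describes all of them.

\subsection{Gaussian Process (GP)}

Fix a prior mean $\mu$ and a kernel $k$. For a list $A=(a_1,\dots,a_m)$ of points of $\cD$, possibly with repetitions, put $\bK_A=[k(a_i,a_j)]_{i,j}$, $\bk_A(q)=[k(a_i,q)]_i$, and $\boldsymbol{\mu}_A=[\mu(a_i)]_i$. If $A$ lists the locations measured in steps $1,\dots,t$ and $\mathbf{y}$ lists the readings, GP regression \citep{rasmussen2006} gives
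\begin{align}
\mu_t(q)&=\mu(q)+\bk_A(q)^\top(\bK_A+\sigma^2\bI)^{-1}(\mathbf{y}-\boldsymbol{\mu}_A),\label{eq:mean}\\
\sigma_t^2(q)&=k(q,q)-\bk_A(q)^\top(\bK_A+\sigma^2\bI)^{-1}\bk_A(q).\label{eq:var}
\end{align}
In particular, $\mu_0=\mu$ and $0\le\sigma_t^2(q)\le\sigma_0^2(q)=k(q,q)$.

\subsection{Random Feature Gaussian Process (RFGP)}

Following \citet{rahimi2007}, draw $\bv_1,\dots,\bv_D$ from the spectral distribution of a shift-invariant kernel. Let $\phi(q)\in\mathbb{R}^{2D}$ have entries $D^{-1/2}\sin(\bv_j^\top q)$ and $D^{-1/2}\cos(\bv_j^\top q)$, and let $\Phi$ have rows $\phi(a_i)^\top$. For a prior magnitude $\sigma_\theta^2>0$, RFGP reports the mean $\phi(q)^\top\theta$ and the variance $\phi(q)^\top\Sigma\phi(q)$, where
\[
\Sigma=(\sigma_\theta^{-2}\bI+\sigma^{-2}\Phi^\top\Phi)^{-1},\qquad \theta=\sigma^{-2}\Sigma\Phi^\top\mathbf{y}.
\]
By the Woodbury identity, these are \eqref{eq:mean} and \eqref{eq:var} for $\mu=0$ and the kernel $k_{\bv}(q,q')\triangleq\sigma_\theta^2\phi(q)^\top\phi(q')$.

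\subsection{Online Random Feature Gaussian Process (O-RFGP)}

O-RFGP \citep{lu2020} starts from $\theta=0$ and $\Sigma=\sigma_\theta^2\bI$, and absorbs a reading $y$ at $q$ by\footnote{The recursion as printed in \citet{du2026} omits $\sigma^2$ from the denominator and uses the updated $\Sigma$ in the gain. Read literally, it would never change $\theta$. We use the standard recursion, which they cite.}
\[
\mathbf{g}=\frac{\Sigma\phi(q)}{\sigma^2+\phi(q)^\top\Sigma\phi(q)},\qquad
\theta\leftarrow\theta+\mathbf{g}\,\bigl(y-\phi(q)^\top\theta\bigr),\qquad
\Sigma\leftarrow\Sigma-\mathbf{g}\,\phi(q)^\top\Sigma .
\]
By the Sherman--Morrison formula, this produces exactly the $\theta$ and $\Sigma$ of RFGP. It therefore suffices to analyze \eqref{eq:mean} and \eqref{eq:var}.

\section{Learning-Aided Coverage Algorithm}

Algorithm~\ref{alg:orc} restates ORC. Each step collects one measurement per robot and one additional measurement at a most uncertain point. Ties may be broken by any rule based on past measurements. The instantaneous and cumulative regrets are
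\[
r_t\triangleq\ell(f,\bx_t)-\min_{\bx\in\cD^n}\ell(f,\bx),\qquad R_T\triangleq\sum_{t=1}^Tr_t .
\]

\begin{algorithm}[ht]
\caption{ORC \citep{du2026}, with any learner of Section~\ref{sec:learning}}\label{alg:orc}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Form the surrogate $\hat f_t=\mu_{t-1}-\sqrt{\beta_t}\,\sigma_{t-1}$.
\State Move to the configuration $\bx_t$ that the coverage controller returns for $\hat f_t$.
\State Choose $\tilde x_t\in\argmax_{q\in\cD}\sigma_{t-1}(q)$.
\State Measure at $x_t^1,\dots,x_t^n,\tilde x_t$, and compute $\mu_t$ and $\sigma_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

In this section, we state the theorem. Its hypotheses are those under which \citet{du2026} carry out their proof.

\begin{assumption}\label{as:prior}
The field satisfies $f\sim\mathcal{GP}(\mu,k)$ with $k\le1$, and the learner uses this prior and the true noise variance.
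\end{assumption}
\begin{assumption}\label{as:finite}
The set $\cD$ is finite.
\end{assumption}
\begin{assumption}\label{as:control}
At every step, $\bx_t\in\argmin_{\bx\in\cD^n}\ell(\hat f_t,\bx)$.
\end{assumption}

Assumption~\ref{as:prior} spells out their hypothesis that the GP is known. Their Appendix~B uses it by taking $f(q)$ to be normal with the learner's mean $\mu_{t-1}(q)$ and variance $\sigma_{t-1}^2(q)$. For RFGP and O-RFGP, it means that $f\sim\mathcal{GP}(0,k_{\bv})$ given the frequencies. If $f$ is drawn instead from the kernel that $k_{\bv}$ approximates, then \eqref{eq:old} can be false, as shown in Appendix~\ref{app:example}.

The maximum information gain is
\begin{equation}\label{eq:gamma}
\gamma_T\triangleq\max_{A\in\cD^T}\tfrac12\log\det(\bI+\sigma^{-2}\bK_A).
\end{equation}
As usual, a location may be repeated in $A$. Otherwise $\gamma_T$ would be undefined for $T>|\cD|$.

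\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:prior}--\ref{as:control} hold, fix $\delta\in(0,1]$, and set
\[
\beta_t\triangleq2\log\frac{|\cD|\,t^2\pi^2}{6\delta},\qquad
c_1\triangleq\frac{8|\cD|^2\Delta^4}{\log(1+\sigma^{-2})}.
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:orc} satisfies
\begin{equation}\label{eq:new}
R_T\le\sqrt{c_1T\beta_T\gamma_T}\qquad\text{for all }T\ge1,
\end{equation}
and hence also \eqref{eq:old}. Moreover, almost surely $R_T=\mathcal{O}(\sqrt T\log T)$, so $R_T/T\to0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

Only the first step of the proof involves probability. For an arbitrary field $f$, the remaining steps give \eqref{eq:new} on every run in which $|f-\mu_{t-1}|\le\sqrt{\beta_t}\,\sigma_{t-1}$ for all $t$, with $\gamma_T$ computed from the learner's kernel $k\le1$.

The proof also does not need the surrogate to lie below $f$. Suppose that $\sqrt{\beta_t}$ is replaced in Algorithm~\ref{alg:orc} by a constant $b\ge0$, as in the experiments of \citet{du2026}. The only change is that $2\sqrt{\beta_t}$ becomes $\sqrt{\beta_t}+b$ in \eqref{eq:step}. Under the same assumptions, \eqref{eq:new} then holds with the extra factor $\frac12(1+b/\sqrt{\beta_T})$, and asymptotic no-regret is retained.

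\section{Conclusion}

This paper derives the regret theorem for ORC from a union bound, a one-line comparison of costs, and one Gram determinant. Leaving the robots' own measurements out of that determinant removes the information-theoretic part of the original proof, together with the dependence on the team size. As in the original theorem, the guarantee concerns time-invariant fields and exact minimization of the surrogate cost.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Write $s_t\triangleq\sigma_{t-1}(\tilde x_t)=\max_q\sigma_{t-1}(q)\in[0,1]$. Let $E_t$ be the event that $|f-\mu_{t-1}|\le\sqrt{\beta_t}\,\sigma_{t-1}$ on all of $\cD$.

\paragraph{Step 1: Confidence.}
Each location is determined by earlier readings, so the likelihood of the readings given $f$ is the same as if the locations had been fixed in advance. By Bayes' rule, the law of $f(q)$ given the first $t-1$ steps is therefore $\mathcal{N}(\mu_{t-1}(q),\sigma_{t-1}^2(q))$. A standard normal variable $\xi$ satisfies $P(|\xi|>c)\le e^{-c^2/2}$ for $c\ge0$, so
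\begin{equation}\label{eq:conf}
\sum_{t\ge1}P(E_t^c)\le\sum_{t\ge1}|\cD|\,e^{-\beta_t/2}=\sum_{t\ge1}\frac{6\delta}{\pi^2t^2}=\delta .
\end{equation}

\paragraph{Step 2: Regret of one step.}
Let $\bx^*$ minimize $\ell(f,\cdot)$. Add to $r_t$ the difference $\ell(\hat f_t,\bx^*)-\ell(\hat f_t,\bx_t)$, which is nonnegative by Assumption~\ref{as:control}. On $E_t$ we have $|f-\hat f_t|\le2\sqrt{\beta_t}\,s_t$, so \eqref{eq:cost} gives
\begin{equation}\label{eq:step}
r_t\le\sum_{q\in\cD}\bigl(w_{\bx_t}(q)-w_{\bx^*}(q)\bigr)\bigl(f(q)-\hat f_t(q)\bigr)\le2|\cD|\Delta^2\sqrt{\beta_t}\,s_t .
\end{equation}

\paragraph{Step 3: The determinant.}
Fix a run and a horizon $T$, and let $Z$ list all locations measured up to step $T$. The positive definite matrix $\bK_Z+\sigma^2\bI$ is the Gram matrix of linearly independent vectors, one for each measurement. Let $u_t$ be the vector of the additional measurement in step $t$, and let the columns of $U$ be the vectors of all measurements in earlier steps. By the projection formula and \eqref{eq:var},
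\[
\dist(u_t,\spn U)^2=u_t^\top u_t-u_t^\top U(U^\top U)^{-1}U^\top u_t=\sigma^2+s_t^2 .
\]
Since $u_1,\dots,u_{t-1}$ are among the columns of $U$, the distance from $u_t$ to their span is at least $\dist(u_t,\spn U)$. The Gram matrix of $u_1,\dots,u_T$ is $\bK_A+\sigma^2\bI$ with $A=(\tilde x_1,\dots,\tilde x_T)$. By Gram--Schmidt (volume equals base times height),
\[
\det(\bK_A+\sigma^2\bI)=\prod_{t=1}^T\dist\bigl(u_t,\spn\{u_1,\dots,u_{t-1}\}\bigr)^2\ge\prod_{t=1}^T(\sigma^2+s_t^2).
\]
Divide by $\sigma^{2T}$ and take logarithms. By \eqref{eq:gamma} and the concavity of $z\mapsto\log(1+\sigma^{-2}z)$ on $[0,1]$,
\begin{equation}\label{eq:sum}
2\gamma_T\ge\sum_{t=1}^T\log(1+\sigma^{-2}s_t^2)\ge\log(1+\sigma^{-2})\sum_{t=1}^Ts_t^2 .
\end{equation}

\paragraph{The regret bound.}
By \eqref{eq:conf}, all the events $E_t$ hold together with probability at least $1-\delta$. In that case \eqref{eq:step}, the inequality $\beta_t\le\beta_T$, Cauchy--Schwarz, and \eqref{eq:sum} give, for every $T$,
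\[
R_T\le2|\cD|\Delta^2\sqrt{\beta_T}\,\Bigl(T\sum_{t=1}^Ts_t^2\Bigr)^{1/2}\le\sqrt{c_1T\beta_T\gamma_T}.
\]

\paragraph{Asymptotic no-regret.}
By \eqref{eq:conf} and the Borel--Cantelli lemma, almost surely $E_t$ holds for all $t$ beyond some finite $t_0$. The same computation then gives $R_T\le R_{t_0}+\sqrt{c_1T\beta_T\gamma_T}$. For $A\in\cD^T$, the matrix $\bK_A$ has at most $|\cD|$ distinct rows and trace at most $T$. It thus has at most $|\cD|$ nonzero eigenvalues, each at most $T$, and so
\begin{equation}\label{eq:rank}
\gamma_T\le\tfrac12|\cD|\log(1+\sigma^{-2}T).
\end{equation}
Since $\beta_T=\mathcal{O}(\log T)$, we obtain $R_T=\mathcal{O}(\sqrt T\log T)$ almost surely. \qed

\section{The Role of Assumption~\ref{as:prior} for RFGP and O-RFGP}\label{app:example}

This appendix is not used in the proof above. It shows that neither \eqref{eq:old} nor asymptotic no-regret holds in general when $f\sim\mathcal{GP}(0,k)$ and the learner uses $D$ random features of $k$, drawn independently of $f$ and the noise.

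Take $n=1$, $\sigma_\theta^2=1$, any $D\ge1$, the collinear points $\cD=\{0,1,3\}$, and
\[
k(q,q')=\tfrac12+\tfrac12e^{-\|q-q'\|_2^2/2}.
\]
The spectral distribution of $k$ has mass $\frac12$ at the origin, so all the frequencies vanish with probability $2^{-D}$. In that case $\phi$ is constant, and each $\hat f_t$ equals a constant $h_t$. Almost surely no $h_t$ is zero: we have $h_1=-\sqrt{\beta_1}$, and for $t\ge2$ the value $h_t$ is a nonconstant affine function of the latest noise variable, given $f$ and the earlier noise. The surrogate costs of the positions $0,1,3$ are $10h_t$, $5h_t$, $13h_t$. Whatever the sign of $h_t$, the robot never selects position $0$.

On the other hand, the covariance matrix of $f$ is nonsingular. With some probability $p>0$ that does not depend on $\delta$, the vector $(f(0),f(1),f(3))$ is within $1/20$ of $(1,0,0)$ in each coordinate. Then
\begin{align*}
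\ell(f,1)-\ell(f,0)&=f(0)-f(1)-5f(3)>\tfrac12,\\
\ell(f,3)-\ell(f,0)&=9f(0)+3f(1)-9f(3)>\tfrac12 .
\end{align*}
Hence $R_T\ge T/2$ for all $T$ with probability at least $2^{-D}p$. By \eqref{eq:rank}, the right side of \eqref{eq:old} is $\mathcal{O}(\sqrt T\log T)$, whether $\gamma_T$ is computed from $k$ or from $k_{\bv}$. The guarantee \eqref{eq:old} therefore fails for every $\delta<2^{-D}p$.

\end{document}
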